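# Sharp Sample Sizes For Linear Prediction of Complex Gaussian Processes With a Given Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear predictor of order $n$ is usually fitted to $M$ data samples by solving a Toeplitz least squares problem. We determine how large $M$ must be when the process is stationary and circular complex Gaussian, and its spectral density lies between two known bounds with ratio $\kappa\ge2$. Let $\mathcal R$ be the minimax ratio between the error of predicting the next sample from the data and the error of the best order $n$ predictor with known statistics. For $M\ge C_0n$, we prove that
$$\log\mathcal R\asymp\frac nM\min\Big\{n,\ 1+\frac{\log\kappa}{\log(M/n)}\Big\},$$
where $C_0$ and the implied constants are absolute. For a fixed small relative excess error and large $\kappa$, the necessary and sufficient sample size is therefore of order $n\min\{n,\log\kappa/\log\log\kappa\}$. No smoothness of the density and no autoregressive model are assumed. The lower bound holds for all predictors. The upper bound is attained by one regularized least squares problem with a randomized window, which can be solved in $O(M\log n+n\log^2n\log^2(M/n))$ arithmetic operations.

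**Key Words.** Least squares estimations, linear prediction, Toeplitz matrix, windowing methods, spectral dynamic range, minimax risk, exponential sums.

**AMS(MOS) Subject Classifications.** 62M20, 60G25, 15B05, 65F20

## 1 Introduction

### 1.1 Background

In speech coding, equalization and system identification, the statistics of the signal are seldom known, and the predictor has to be fitted to a finite record. Fast Toeplitz solvers make the fitting cheap. They do not tell us how long the record must be.

To state the question, let $x_t$ be a zero-mean stationary complex process with spectral density $s$, normalized by
$$\mathcal E[x_{t+l}\bar x_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{il\theta}s(\theta)\,d\theta .$$
Let $\mathbf x_t$ be the row vector $[x_{t-1},\dots,x_{t-n}]$. With known statistics, the Yule-Walker equation gives the best predictor of order $n$. Its mean square error is
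$$\sigma_n^2=\min_{\mathbf b}\mathcal E|x_t-\mathbf x_t\mathbf b|^2 .$$
We consider all processes satisfying the following assumption (**A**).

(**A1**) The process is circular Gaussian, i.e. Gaussian with $\mathcal E[x_tx_{t'}]=0$ for all $t,t'$.

(**A2**) $1\le s(\theta)\le\kappa$ for all $\theta$, where $\kappa\ge2$ is known.

Any two known positive bounds on $s$ reduce to (**A2**) by scaling. We call $\kappa$ the dynamic range. The price of not knowing $s$ is
$$\mathcal R(n,M,\kappa)=\inf_{\hat x}\ \sup_s\ \frac{\mathcal E|x_{M+1}-\hat x(x_1,\dots,x_M)|^2}{\sigma_n^2},\tag{1}$$
where $\hat x$ ranges over all measurable functions of the data. By convexity, allowing randomized predictors does not change $\mathcal R$.

### 1.2 Sample Size Requirements In Earlier Work

Ng and Chan [16] solved the windowed normal equations by the conjugate gradient method with a circulant preconditioner. For positive densities in the Wiener class, they proved fast convergence when $M$ is of order $n^{3+\nu}$, $\nu>0$. Their experiments indicated that $O(n)$ samples are enough for the iteration. This raises the question of whether an accurate predictor exists for such short records, and how the constant in $O(n)$ depends on the spectrum. The dependence matters, since the dynamic range already exceeds 3000 for their second order test process.

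For a fixed process, the classical relative excess error is about $n/M$, see Akaike [1]. Berk [4] allowed the order to grow with $n^3/M\to0$. Ing and Wei [12] obtained the $n/M$ formula for prediction of the same realization when $n^{2+\nu}=O(M)$. These results are not uniform in $\kappa$. Moreover, arguments which keep the normal matrix close to its mean in norm cannot reach $M=O(n)$. In that range its normalized smallest eigenvalue tends to zero even for white noise, see Onatski and Kargin [17].

Log-determinant arguments lead to terms of size $n\log(\kappa M/n)$. In online regression [20], such a term is multiplied by the squared size of the signal. In system identification [19], a correctly specified model is assumed. It is also known that a unit root of multiplicity $d$ costs the least squares predictor about $d^2/M$, see [21, 11]. A deterministic counterpart for exponential sums is given by Erdélyi [8]. We are not aware of an earlier determination of the dependence of (1) on $\kappa$.

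### 1.3 Outline

For $m>1$, put
$$\varphi(m)=\min\Big\{n,\ 1+\frac{\log\kappa}{\log m}\Big\}.$$
We prove that there are absolute constants $c,C,C_0>0$ such that, under (**A**),
$$c\,\frac nM\,\varphi\Big(\frac Mn\Big)\le\log\mathcal R(n,M,\kappa)\le C\,\frac nM\,\varphi\Big(\frac Mn\Big),\qquad M\ge C_0n.\tag{2}$$
This rate is smaller than $(n/M)\log(\kappa M/n)$ by at least the factor $\log(M/n)$. It shows that, for a fixed small relative excess error and $n\to\infty$, $O(n)$ samples suffice if and only if $\kappa$ stays bounded.

The function $\varphi$ has a simple meaning. Consider $k$ spectral lines spaced about $1/M$ apart. A filter of length $n$ responds to all of them separately only if they stand a factor of about $(M/n)^{2k}$ above the noise. Such a cluster adds about $k^2/M$ to $\log\mathcal R$, and there is room for $n/k$ clusters.

In §2, we show that doubling the record changes the determinant of the normal matrix by a factor $e^{O(n\varphi)}$, and we deduce a tail bound for the leverage of a single row. In §3, we construct the predictor and prove the upper bound. In §4, we prove the lower bound and state the main theorem. Concluding remarks are given in §5.

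## 2 Results For Toeplitz Data Matrices

The letters $c$ and $C$ denote positive absolute constants which may change from line to line. An integral written without a differential is taken with respect to $d\theta/2\pi$ in each variable. Assumption (**A**) holds throughout §2 and §3.

Let $T_L$ be the $L$-by-$n$ Toeplitz matrix with rows $\mathbf x_1,\dots,\mathbf x_L$, and put
$$G_L=nI+T_L^*T_L,\qquad D_L=\det(G_L/n),\qquad \ell_L=\mathbf x_{L+1}G_L^{-1}\mathbf x_{L+1}^* .$$
We call $\ell_L$ the leverage of the next row.

### 2.1 Gaussian Polynomials and Mean Determinants

We first recall two inequalities.

**Lemma 1 (Carbery and Wright [6, Theorem 8], Janson [13, Theorem 5.10])** *Let $P\ge0$ be a polynomial of degree at most $2d$, $d\ge1$, in jointly Gaussian real variables, with $\mathcal EP>0$. Then*
$$\Pr\{P\le\alpha\,\mathcal EP\}\le Cd\,\alpha^{1/(2d)}\quad(\alpha>0),\qquad \mathcal EP^2\le C^d(\mathcal EP)^2 .$$

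Integrating the first inequality gives $\mathcal E(\mathcal EP/P)^{1/(4d)}\le C\sqrt d$. Hence, by Jensen's inequality,
$$\mathcal EP^{-\beta}\le(Cd)^{2d\beta}(\mathcal EP)^{-\beta},\qquad0<\beta\le\frac1{4d}.\tag{3}$$

Let $x_t=\int e^{it\theta}dZ(\theta)$ be the spectral representation. By (**A1**), $Z$ has independent increments. Let $\mathbf w(\theta)=n^{-1/2}[e^{-i\theta},\dots,e^{-in\theta}]$. For a configuration $\boldsymbol\theta=(\theta_1,\dots,\theta_r)$, let $\Delta_L(\boldsymbol\theta)$ be the Gram determinant of the $r$ vectors $(e^{it\theta_j})_{t=1}^L$, and put
$$\mu(\boldsymbol\theta)=\frac1{r!}\,n^{-r}\Delta_n(\boldsymbol\theta)\prod_{j=1}^rs(\theta_j).$$
Here $n^{-r}\Delta_n$ is the Gram determinant of the unit vectors $\mathbf w(\theta_j)$. It is at most 1, and it vanishes for $r>n$. Empty determinants equal 1.

**Lemma 2** *Let $\mathbf a(\theta)$ be a bounded measurable column vector and $Y=\int\mathbf a(\theta)\mathbf w(\theta)\,dZ(\theta)$. If $Y_\Lambda$ is the submatrix on a set $\Lambda$ of $r$ rows, then*
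$$\mathcal E\det(Y_\Lambda Y_\Lambda^*)=\int\big|\det[a_l(\theta_j)]_{l\in\Lambda,\,j\le r}\big|^2\mu(\boldsymbol\theta).\tag{4}$$
*Consequently $\mathcal E\det(I+Y^*Y)\le\exp(\int\|\mathbf a\|_2^2\,s)$ and $\mathcal ED_L=\sum_{r=0}^n\int\Delta_L\,\mu$.*

**Proof:** If $\mathbf a$ and $\mathbf w$ are replaced by step functions, then $Y=\sum_\nu\zeta_\nu\mathbf a_\nu\mathbf w_\nu$ with independent centered Gaussian $\zeta_\nu$. By the Cauchy-Binet formula, an $r$-by-$r$ minor of $Y$ is a sum over sets of $r$ indices $\nu$. Each term is $\prod\zeta_\nu$ times a minor of the $\mathbf a_\nu$ and a minor of the $\mathbf w_\nu$. Distinct products are orthogonal. Summing the mean square moduli over all column sets gives (4), and the general case follows by $L^2$ approximation.

The other two statements follow from $\det(I+Y^*Y)=\sum_\Lambda\det(Y_\Lambda Y_\Lambda^*)$, the Cauchy-Binet formula and Hadamard's inequality. $\square$

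### 2.2 Exponential Sums With Clustered Frequencies

In §2.2 and §2.3, $S$ is an integer such that $m=S/n$ exceeds a sufficiently large absolute constant. Put
$$k=\min\Big\{n,\ \Big\lceil\frac{4\log(\kappa m)}{\log m}\Big\rceil\Big\},\qquad\text{so that}\quad m^{-k/4}\le\frac1{\kappa m}\ \text{ if }k<n.\tag{5}$$
Divide the circle into $2\lceil n\sqrt m/k\rceil$ half-open arcs of equal length $W$. Then
$$k\sqrt m/S\le W\le\pi k\sqrt m/S.\tag{6}$$
Call a configuration *sparse* if its points are distinct and no arc contains more than $k$ of them.

The next lemma is a relative of Turán's inequality (see [8]) and of Ingham's inequality with a weakened gap condition [2]. We need the explicit dependence on $k$.

**Lemma 3** *If $\boldsymbol\theta$ is a sparse configuration of $r$ points, then $\Delta_{4S}(\boldsymbol\theta)\le e^{Ckr}\Delta_S(\boldsymbol\theta)$.*

**Proof:** By treating even and odd arcs separately, we split the points $z_j=e^{i\theta_j}$ into $K=2k$ classes, each of which is $W$-separated. Put $N=\lfloor S/(4K)\rfloor$, $p=\lfloor S/(256K)\rfloor$ and
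$$F(z)=p^{-2}(1+z+\dots+z^{p-1})^2 .$$
Then $F(1)=1$ and $|F(e^{i\theta})|\le\min\{1,(\pi/(p\theta))^2\}$ for $|\theta|\le\pi$. By (6), $pW\ge c\sqrt m$. Hence, within one class, the off-diagonal absolute row sums of the matrix $[F(z_j\bar z_l)]$ are at most $1/2$. Also $\sum_l|F(z\bar z_l)|\le5/2$ on the unit circle.

We can therefore interpolate $z^N$ on the $\nu$th class by a combination $g_\nu$ of the $F(z\bar z_l)$ with coefficients of modulus at most 2. It has degree at most $2p$, and $\|g_\nu\|_\infty\le5$.

For $0\le J<32K$, define
$$Q_J(z)=\sum_{l=0}^{\min(J,K-1)}H_{J-l}\big(g_1(z),\dots,g_{l+1}(z)\big)\prod_{\nu=1}^l\big(z^N-g_\nu(z)\big),$$
where $H_{J-l}$ is the complete homogeneous symmetric polynomial of degree $J-l$. This is Newton's interpolant of $y^J$ at the nodes $g_1(z),\dots,g_K(z)$, evaluated at $y=z^N$. At $z=z_j$, this value of $y$ is one of the nodes. Thus $Q_J(z_j)=z_j^{JN}$ for every $j$. Moreover,
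$$\deg Q_J\le2pJ+KN\le S/2,\qquad\|Q_J\|_\infty\le\sum_l\binom Jl5^{J-l}6^l\le11^J .$$

Let $f(t)=\sum_jc_jz_j^t$, and let $q_l$ be the coefficients of $Q_J$. Then $f(t+JN)=\sum_lq_lf(t+l)$. For $1\le t\le N$, the right side involves only $f(1),\dots,f(S)$. By Parseval's identity,
$$\sum_{t=1}^N|f(t+JN)|^2\le121^J\sum_{t=1}^S|f(t)|^2 .$$
Since $32KN\ge4S$, summing over $J$ shows that the Gram matrix for length $4S$ is at most $e^{Ck}$ times that for length $S$. Taking determinants proves the lemma. $\square$

Let $\Phi=\sum_{r=0}^n\int_{\rm sparse}\Delta_S\,\mu$. The bound on the dynamic range lets us discard all other configurations.

**Lemma 4** $\mathcal ED_{4S}\le e^{Ckn}\Phi$.

**Proof:** If $k=n$, almost every configuration with $r\le n$ is sparse, and Lemmas 2 and 3 apply directly.

Let $k<n$. Every configuration of distinct points consists of a sparse part with $r'$ points and $r''$ further points, each of which shares its arc with $k$ points of the sparse part. Adjoining a vector multiplies a Gram determinant by the squared distance of that vector from the span of the others. For $\Delta_{4S}$, each further point thus contributes a factor at most $4S$.

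For $n^{-r}\Delta_n$, we interpolate $\mathbf w(\theta)$ by a polynomial in $\theta$ at the $k$ points in the same arc. Since $\|\mathbf w^{(k)}\|_2\le n^k$, (5) and (6) bound the factor by
$$\Big(\frac{(nW)^k}{k!}\Big)^2\le\Big(\frac{e\pi}{\sqrt m}\Big)^{2k}\le\frac1{\kappa m}.$$
The density contributes at most $\kappa$, so the product of the three factors is at most $4n$.

Summing over the $\binom r{r'}$ choices of the sparse part replaces $1/r!$ by $1/(r'!\,r''!)$. Hence
$$\mathcal ED_{4S}\le e^{4n}\sum_{r'}\int_{\rm sparse}\Delta_{4S}\,\mu ,$$
and Lemma 3 completes the proof. $\square$

### 2.3 Probabilistic Analysis of the Determinant

A direct use of (3) compares $D_{2S}$ with its mean only up to a factor $n^{O(n)}$. To reduce this to $k^{O(n)}$, we localize the rows in frequency and integrate over one arc at a time. Integration over one independent block at a time was used for determinants by Barvinok [3].

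**Lemma 5** *For $y\ge0$, $\ \Pr\{D_{2S}<e^{-Ck(n+y)}\Phi\}\le2e^{-y}$.*

**Proof:** If $k=n$, apply (3) with $d=n$ and Markov's inequality, noting that $\mathcal ED_{2S}\ge\Phi$.

Let $k<n$ and $p=\lfloor S/k\rfloor$. Let $g(z)=\sum_{l<S}g_lz^l$ be the positive multiple of $(1+z+\dots+z^{p-1})^k$ with $\sum|g_l|^2=1$. The function $|\sum_{l<p}e^{il\theta}|/p$ is at most $\pi/(p|\theta|)$, and it is at least $2/\pi$ for $|\theta|\le\pi/p$. Therefore
$$|g(e^{i\theta})|^2\le p\Big(\frac{\pi^2}{2p|\theta|}\Big)^{2k},\qquad0<|\theta|\le\pi.\tag{7}$$

Let $Y$ be the matrix with rows
$$(nS)^{-1/2}\sum_lg_le^{-2\pi ibl/S}\mathbf x_{t+l},\qquad1\le t\le S,\quad0\le b<S .$$
Parseval's identity in $b$ gives $Y^*Y\le T_{2S}^*T_{2S}/n$. The matrix $Y$ has the form in Lemma 2, with
$$a_{t,b}(\theta)=S^{-1/2}g(e^{i(\theta-2\pi b/S)})e^{it\theta},\qquad\sum_b|a_{t,b}(\theta)|^2=1 .$$

Call the interval of length $W$ centered at $2\pi b/S$ the *band* of the row $(t,b)$. Write $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ keeps each entry only on its band. Write $Y=Y'+Y''$ accordingly. Since $2\pi/S\le W/4$ and $pW\ge\sqrt m/2$, (7) and (5) give, for all $\theta$,
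$$\sum_b|a''_{t,b}(\theta)|^2\le\frac1\pi\int_{W/4}^\infty p\Big(\frac{\pi^2}{2p\psi}\Big)^{2k}d\psi\le\Big(\frac C{\sqrt m}\Big)^k\le\frac1{\kappa m}.\tag{8}$$
By Lemma 2, $\mathcal E\det(I+Y''^*Y'')\le e^n$. Since $Y'^*Y'\le2Y^*Y+2Y''^*Y''$, we have
$$\det(I+Y'^*Y')\le2^nD_{2S}\det(I+Y''^*Y'')\le2^ne^{n+y}D_{2S}\tag{9}$$
with probability at least $1-e^{-y}$.

It remains to bound the left side of (9) from below. The Gram matrix of the vectors $\mathbf a'(\theta_j)$ is the entrywise product of the Gram matrix defining $\Delta_S$ and a positive semidefinite matrix $B$. By (8), $B_{jj}\ge1/2$. Oppenheim's inequality [10] states that $\det(A\circ B)\ge\det A\prod_jB_{jj}$ for positive semidefinite $A$ and $B$. So the Gram determinant of the $\mathbf a'(\theta_j)$ is at least $2^{-r}\Delta_S$.

Call a set $\Lambda$ of at most $n$ rows *admissible* if every arc meets the bands of at most $3k$ of its rows. Suppose that $\boldsymbol\theta$ is sparse and $\det[a'_l(\theta_j)]_{l\in\Lambda}\ne0$. Then the rows in $\Lambda$ can be matched with distinct points $\theta_j$ lying in their bands. A band which meets a given arc lies within that arc and its two neighbors. Hence $\Lambda$ is admissible. With $P_\Lambda=\det(Y'_\Lambda Y_\Lambda'^*)$, formula (4) and the Cauchy-Binet formula now give
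$$\Psi:=\sum_{\Lambda\text{ admissible}}\mathcal EP_\Lambda\ge2^{-n}\Phi .$$

The contributions of different arcs to $Y'$ are independent Gaussian blocks. If an arc meets $d$ of the bands in $\Lambda$, then $P_\Lambda$ has degree at most $2d$ in that block. For admissible $\Lambda$, each $d$ is at most $3k$ and their sum is at most $2n$. Taking the expectation of a polynomial over one block preserves nonnegativity and the degree bounds in the other blocks. We may therefore apply (3) to the blocks in turn, with $\beta=1/(12k)$. This gives
$$\mathcal EP_\Lambda^{-\beta}\le(Ck)^{4n\beta}(\mathcal EP_\Lambda)^{-\beta}.$$

Discard the sets with $\mathcal EP_\Lambda=0$. Then $\det(I+Y'^*Y')/\Psi$ is at least a convex combination of the ratios $P_\Lambda/\mathcal EP_\Lambda$. By the convexity of $u^{-\beta}$,
$$\mathcal E\det(I+Y'^*Y')^{-\beta}\le(Ck)^{4n\beta}\Psi^{-\beta}.$$
Thus $\det(I+Y'^*Y')\ge(Ck)^{-4n}e^{-12ky}\Psi$ with probability at least $1-e^{-y}$. Together with (9), this proves the lemma. $\square$

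### 2.4 The Leverage of the Next Row

Since $D_{L+1}=(1+\ell_L)D_L$, Lemmas 4 and 5 control an average of $\log(1+\ell_L)$ over many rows. A mean square error bound requires control of each row. The next lemma provides it.

**Lemma 6** *Let $1\le L'<L$, $a>0$ and $\lambda=e^{a/(L-L')}-1$. Then*
$$\Pr\{\ell_L\ge8\lambda\ \text{ and }\ D_L\le e^{a/8}D_{L'}\}\le C^ne^{-a/4}.$$

**Proof:** For fixed $\mathbf q\in\mathbb C^n$, the process $u_t=\mathbf x_t\mathbf q$ is stationary and circular Gaussian. Let $R_j$ be its $j$-by-$j$ covariance matrix and $F_j=\log\det(I+R_j)$. Then $\exp(F_j-\sum_{t=1}^j|u_t|^2)$ has mean 1. Using it as a density defines another centered circular Gaussian law, with expectation $\mathcal E_j$.

Let $\lambda_j=\mathcal E_j|u_{j+1}|^2$. Computing $\mathcal E_je^{-|u_{j+1}|^2}$ in two ways gives $1+\lambda_j=e^{F_{j+1}-F_j}$. This is the order $j$ prediction error of $u_t$ plus independent unit white noise, so it is nonincreasing in $j$. Hence $F_L-F_{L'}\ge(L-L')\log(1+\lambda_L)$.

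Put
$$\psi=\exp\Big(-\sum_{t=L'+1}^L|u_t|^2\Big)\,\mathbf 1\{|u_{L+1}|^2>a\lambda\}.$$
Considering the cases $\lambda_L\ge\lambda$ and $\lambda_L<\lambda$ separately, we find
$$\mathcal E_{L'}\psi=e^{-(F_L-F_{L'})}e^{-a\lambda/\lambda_L}\le e^{-a}.$$
Since $\psi^2\le\psi$ and $\det G_{L'}$ has degree at most $2n$, the Cauchy-Schwarz inequality and Lemma 1 give
$$\mathcal E_{L'}[\psi\det G_{L'}]\le C^ne^{-a/2}\,\mathcal E_{L'}\det G_{L'} .$$
In terms of the original law, this reads
$$\mathcal E\big[\det G_{L'}\,e^{-\mathbf q^*G_L\mathbf q}\,\mathbf 1\{|\mathbf x_{L+1}\mathbf q|^2>a\lambda\}\big]\le C^ne^{-a/2}\,\mathcal E\big[\det G_{L'}\,e^{-\mathbf q^*G_{L'}\mathbf q}\big].$$

Now integrate with respect to $\pi^{-n}d\mathbf q$. For fixed data, $\pi^{-n}\det G_L\,e^{-\mathbf q^*G_L\mathbf q}$ is a Gaussian density under which $\mathbf x_{L+1}\mathbf q$ has variance $\ell_L$. We obtain
$$\mathcal E\Big[\frac{D_{L'}}{D_L}e^{-a\lambda/\ell_L}\Big]\le C^ne^{-a/2}.$$
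On the event in the statement, the quantity in brackets is at least $e^{-a/4}$. $\square$

Combining Lemmas 4, 5 and 6 gives the main estimate of this section.

**Theorem 1** *Let the process satisfy* (**A**). *If $L\ge Cn$ and $y\ge0$, then*
$$\Pr\{L\log(1+\ell_L)>C\varphi(L/n)(n+y)\}\le e^{-y}.$$

**Proof:** Let $S=\lfloor L/4\rfloor$. Deleting the oldest rows increases the leverage, so by stationarity it suffices to bound $\ell_{4S}$. The integer $k$ in (5) is at most $C\varphi(L/n)$.

Take $a=Ck(n+y)$ with $C$ large. By Lemma 4, Markov's inequality and Lemma 5, $D_{4S}\le e^{a/8}D_{2S}$ outside an event of probability $3e^{-y}$. By Lemma 6, outside a further event of probability $e^{-y}$,
$$1+\ell_{4S}\le1+8(e^{a/(2S)}-1)\le e^{4a/S}.$$
Replacing $y$ by $y+2$ finishes the proof. $\square$

## 3 Least Squares Prediction With Unknown Statistics

### 3.1 Construction of the Predictor

Let $M\ge C_0n$ with $C_0$ large, and write $\varphi=\varphi(M/n)$. The record supplies $N=M-n$ complete rows. Define
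$$\omega_t=2^{\lfloor\log_2\max(t,n)\rfloor},\qquad L_0=\big\lceil\min\{N/2,\sqrt{\varphi nN}\}\big\rceil,\qquad\Omega=\sum_{L=L_0}^N\omega_{L+1}.$$
The predictor is obtained in three steps.

1. Independently of the data, draw $L\in\{L_0,\dots,N\}$ with probability $\omega_{L+1}/\Omega$.
2. Solve
$$\min_{\mathbf b}\ nN\|\mathbf b\|_2^2+\sum_{t=1}^L\omega_t|x_{M-L+t}-\mathbf x_{M-L+t}\mathbf b|^2.\tag{10}$$
3. Return $\hat x=\mathbf x_{M+1}\mathbf b$.

This is the covariance windowing method with a staircase weight and a ridge term. Averaging over window lengths is used for Markov chains by Han, Jana and Wu [9]. Increasing weights are a familiar way to remove a logarithmic loss, see [14].

To count operations, extend $\omega_t$ by zero outside the window. The difference between the $(j+1,l+1)$th and $(j,l)$th entries of the normal matrix has one term for each jump of $\omega_t$. The matrix is therefore positive definite with displacement rank $\alpha=O(\log(M/n))$. Its first column and the right hand side are found by Fast Fourier Transforms in $O(M\log n)$ operations, for $n\ge2$. The system is then solved in $O(\alpha^2n\log^2n)$ operations in exact arithmetic, see [5, 18].

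### 3.2 Analysis of the Prediction Error

**Theorem 2** *Let the process satisfy* (**A**) *and let $M\ge C_0n$. Then the predictor of §3.1 satisfies*
$$\mathcal E|x_{M+1}-\hat x|^2\le\sigma_n^2\exp\Big(C\,\frac nM\,\varphi\Big(\frac Mn\Big)\Big).$$

**Proof:** By stationarity, for each $L$ we may move the window in (10) to the times $1,\dots,L$. Let $J_L$ be the resulting minimum, $\mathbf b_L$ the minimizer, and $\varepsilon_L=x_{L+1}-\mathbf x_{L+1}\mathbf b_L$. The mean square error is $\Omega^{-1}\sum_L\omega_{L+1}\mathcal E|\varepsilon_L|^2$. Every $L$ in this sum satisfies $L\ge\sqrt{nN}$.

Let $\mathbf b_*$ be the Yule-Walker solution and $e_t=x_t-\mathbf x_t\mathbf b_*$. Since $s\ge1$, we have $1+\|\mathbf b_*\|_2^2\le\sigma_n^2$. Thus
$$J_L+nN\le nN\sigma_n^2+\sum_{t=1}^L\omega_t|e_t|^2.\tag{11}$$

Let $h_L$ be the least number such that
$$\omega_{L+1}|u_{L+1}|^2\le h_L\Big(nN\|\mathbf q\|_2^2+\sum_{t=1}^L\omega_t|u_t|^2\Big)\tag{12}$$
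for all $\mathbf q\in\mathbb C^{n+1}$, where $u_t=\sum_{j=0}^nq_jx_{t-j}$. The last $\lceil L/2\rceil$ weights in the sum are at least $\omega_{L+1}/2$, and $nN\ge(n+1)\omega_{L+1}/4$. Hence $h_L$ is at most four times a leverage of order $n+1$ based on $\lceil L/2\rceil$ rows. For large $C_0$, we have $\lceil L/2\rceil/(n+1)\ge(M/n)^{1/4}$. Theorem 1 therefore gives an absolute constant $C_1$ with
$$\Pr\{L\log(1+h_L)>C_1\varphi(n+y)\}\le e^{-y},\qquad y\ge0.\tag{13}$$

We next use the recursive least squares argument, cf. Lai and Wei [15]. By (12) with $q_0=0$, changing $\mathbf b_L$ so that its prediction changes by $z$ increases the old objective by at least $\omega_{L+1}|z|^2/h_L$. The minimum of $|z|^2/h_L+|\varepsilon_L-z|^2$ is $|\varepsilon_L|^2/(1+h_L)$. This gives the first inequality in
$$\frac{\omega_{L+1}|\varepsilon_L|^2}{1+h_L}\le J_{L+1}-J_L\le\omega_{L+1}|\varepsilon_L|^2\le h_L(J_L+nN).$$
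The second follows by keeping $\mathbf b_L$. The third is (12) with $\mathbf q=(1,-\mathbf b_L)$. With $\gamma_L=\exp(2C_1\varphi n/L)$, we get
$$\omega_{L+1}|\varepsilon_L|^2\le\gamma_L(J_{L+1}-J_L)+\mathbf 1\{1+h_L>\gamma_L\}\,h_L^2(J_L+nN).\tag{14}$$

Let $\xi$ be a standard exponential variable. By (13), $1+h_L$ is stochastically dominated by $\exp(C_1\varphi(n+\xi)/L)$. Since $\varphi\le n$, and $L\ge16C_1n$ for large $C_0$,
$$\mathcal E\big[h_L^4\,\mathbf 1\{1+h_L>\gamma_L\}\big]\le\mathcal E\Big[\Big(\frac{2C_1n\xi}L\Big)^4e^{\xi/2}\,\mathbf 1\{\xi>n\}\Big]\le\frac C{L^4}.$$
By (11), the root mean square of $J_L+nN$ is at most $3\sigma_n^2L^2$. So the last term of (14) has mean at most $C\sigma_n^2$.

Again by (11), for $L_0\le j\le N$,
$$\sum_{L=L_0}^j\big(\mathcal E[J_{L+1}-J_L]-\sigma_n^2\omega_{L+1}\big)\le\sigma_n^2(nN+L_0^2)\le5\sigma_n^2\varphi nN .$$
As $\gamma_L$ decreases, summation by parts in (14) gives
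$$\sigma_n^{-2}\sum_L\omega_{L+1}\mathcal E|\varepsilon_L|^2\le\sum_L\gamma_L\omega_{L+1}+5\gamma_{L_0}\varphi nN+CN\le\Omega+C\gamma_{L_0}\varphi nN .$$
In the last step we used $(\gamma_L-1)\omega_{L+1}\le4C_1\varphi n\gamma_{L_0}$.

Finally, put $v=\varphi n/N$. We have $\Omega\ge N^2/8$ and $\gamma_{L_0}\le\exp(2C_1\max\{2v,\sqrt v\})$. The error ratio is therefore at most $1+Cv\gamma_{L_0}\le e^{Cv}$. $\square$

## 4 Lower Bounds For All Predictors

### 4.1 Reduction to Mutual Information

We let the density $s_{\mathbf u}$ depend on a random parameter $\mathbf u$. A family of densities with common bounds of ratio $\kappa$ can be rescaled to satisfy (**A2**), so only this ratio matters. We write $H$ for differential entropy and use its standard properties [7]. Let $\mathcal I_L$ be the mutual information between $\mathbf u$ and $L$ consecutive samples. The following reduction is of the type used in [9].

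**Lemma 7** *Given $\mathbf u$, let the process satisfy* (**A1**) *with density $s_{\mathbf u}$, uniformly bounded above and away from zero. For every predictor and every $M'>M$,*
$$\log\mathcal E|x_{M+1}-\hat x|^2\ge\mathcal E\int\log s_{\mathbf u}+\frac{\mathcal I_{M'}-\mathcal I_M}{M'-M}.$$

**Proof:** The maximum entropy property of the Gaussian law gives
$$\log(\pi e\,\mathcal E|x_{M+1}-\hat x|^2)\ge H(x_{M+1}\mid x_1,\dots,x_M).$$
The mixture over $\mathbf u$ is stationary, so $H(x_{t+1}\mid x_1,\dots,x_t)$ is nonincreasing in $t$. It equals $\mathcal I_{t+1}-\mathcal I_t+H(x_{t+1}\mid x_1,\dots,x_t,\mathbf u)$. By the Kolmogorov-Szegő formula, the last term is at least $\log(\pi e)+\mathcal E\int\log s_{\mathbf u}$. Now average over $M\le t<M'$. $\square$

### 4.2 Nearly White Processes

We first check that the parametric term $n/M$ is present for every $\kappa\ge2$.

**Lemma 8** *If $M\ge2n$ and $\kappa\ge2$, then $\log\mathcal R\ge cn/M$.*

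**Proof:** Let $p=\lceil n/2\rceil$, $\zeta=e^{2\pi i/p}$ and $F(z)=p^{-2}(1+\dots+z^{p-1})^2$. Let $u_0,\dots,u_{p-1}$ be independent and uniform on $[-\tau,\tau]$, where $\tau^2=c_0n/M$ and $c_0$ is small. Put
$$b(z)=z\sum_{a=0}^{p-1}u_aF(z\zeta^{-a}),\qquad s_{\mathbf u}(\theta)=1+2\,\mathrm{Re}\,b(e^{-i\theta}).$$
Then $\deg b\le n$ and $b(\zeta^a)=\zeta^au_a$. On the unit circle $\sum_a|F(z\zeta^{-a})|=1$, so $|b|\le\tau$ and the dynamic range is at most 2.

The error filter $1-b$ shows that $\sigma_n^2\le1-\int|b|^2+2\tau^3$. Taylor's formula gives $\int\log s_{\mathbf u}\ge-\int|b|^2-C\tau^3$. Hence
$$\log\mathcal E\sigma_n^2\le\mathcal E\int\log s_{\mathbf u}+C\tau^3.\tag{15}$$

The eigenvalues of the covariance matrices are within $2\tau$ of 1. Bounding the mutual information by the mean relative entropy with respect to white noise gives $\mathcal I_M\le4M\tau^2\le n$.

The coefficients of $b$ are autocovariances. Their estimates $N^{-1}\sum_{t=1}^Nx_{t+l}\bar x_t$ are unbiased, with variance at most $N^{-1}\int s_{\mathbf u}^2\le2/N$. Evaluate the estimated polynomial at the points $\zeta^a$. By Parseval's identity, this gives estimates of the $u_a$ with average mean square error at most $4n/N$. Thus
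$$\mathcal I_{n+N}\ge\frac p2\log\frac{N\tau^2}{2\pi en}\ge2n\qquad\text{for }N=\lceil Cn/\tau^2\rceil .$$
Lemma 7 and (15) now give $\log\mathcal R\ge n/N-C\tau^3\ge c\tau^2$, provided that $c_0$ is small. $\square$

### 4.3 Autoregressive Processes With Clustered Poles

We now construct spectra with clusters of peaks that are unresolved after $M$ samples but are resolved after a fixed multiple of $M$ samples.

**Theorem 3** *There is an absolute constant $C_2$ with the following property. Let $M\ge2n$, let $k\le n$ be a positive multiple of 8, and let $\kappa\ge(M/n)^{C_2k}$. Then $\log\mathcal R(n,M,\kappa)\ge ckn/M$.*

**Proof:** Put $p=\lfloor n/k\rfloor$. We use autoregressions of order $pk\ge n/2$ with unit innovation variance, for which $\sigma_n^2=\sigma_{pk}^2=1$. We may therefore assume that $n=pk$.

*Step 1. The family.* Let $C_3$ and $C_4$ be large constants, chosen later in that order. The constants $c$ and $C$ below do not depend on them until they have been fixed. Let $N$ be a multiple of $p$ in $[C_4M,2C_4M]$, and set
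$$\Theta=e^{C_3k},\qquad\eta=\Big(\frac n{N\Theta}\Big)^{1/2},\qquad\tau=\frac\eta N,\qquad\delta=\frac{N\tau^2}\Theta,\qquad\rho=1-\delta .$$
Then $\delta\le\tau$, and $\eta$ is as small as we wish.

For $j=(a,l)$ with $0\le a<p$ and $0\le l<k$, let $\theta_j=2\pi(a/p+l/N)$. These are distinct multiples of $2\pi/N$. For even $l$, let the $u_{a,l}$ be independent and uniform on $[-\tau,\tau]$, and put $u_{a,l+1}=-u_{a,l}$. Define
$$\alpha_j=\rho e^{i\theta_j},\quad\beta_j=\alpha_je^{iu_j},\quad A(z)=\prod_j(1-\alpha_jz),\quad A_{\mathbf u}(z)=\prod_j(1-\beta_jz),$$
and $s_{\mathbf u}(\theta)=|A_{\mathbf u}(e^{-i\theta})|^{-2}$. Then $\int\log s_{\mathbf u}=0$.

Let $z=|z|e^{-i\theta}$ with $1/2\le|z|\le2$, and let $\theta_j$ be nearest to $\theta$. All distances between angles are taken on the circle. We claim that
$$\prod_{\nu\ne j}\frac{1-\beta_\nu z}{1-\alpha_\nu z}=1+O(\eta).\tag{16}$$
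Indeed, $|1-\alpha_\nu z|\ge c|\theta-\theta_\nu|$ and $\sum_{\nu\ne j}|\theta-\theta_\nu|^{-2}\le CN^2$. For a pair $\nu=(a,l)$, $\nu'=(a,l+1)$ with $l$ even, we have $\beta_\nu\beta_{\nu'}=\alpha_\nu\alpha_{\nu'}$ and $|\beta_\nu+\beta_{\nu'}-\alpha_\nu-\alpha_{\nu'}|\le C\tau/N$. So a pair not containing $j$ contributes the factor
$$1+O\Big(\frac\tau{N|\theta-\theta_\nu||\theta-\theta_{\nu'}|}\Big).$$
These errors sum to $O(\tau N)$. The partner of $j$ contributes $1+O(\tau N)$. This proves (16).

*Step 2. The dynamic range.* We have $A(z)=\prod_{l<k}(1-\rho^pe^{2\pi ilp/N}z^p)$, and the $k$ angles $2\pi lp/N$ are $2\pi p/N$ apart. Ordering the factors by distance, we obtain on the unit circle
$$2^k\ge|A(z)|\ge\frac{p\delta}2\Big(\frac{cp}N\Big)^{k-1}(k-1)!\ge\frac{p\delta}2\Big(\frac{cn}N\Big)^{k-1}.$$
By (16), $|A_{\mathbf u}/A|$ lies between $c\delta/\tau$ and $C\tau/\delta$ there. Since $p\delta=(n/N)^2/(k\Theta^2)$ and $\tau/\delta=\Theta^{3/2}(N/n)^{1/2}$,
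$$|\log s_{\mathbf u}|\le Ck\log(N/n)+C\log\Theta .$$
Once $C_3$ and $C_4$ are fixed, the densities therefore have common bounds with ratio at most $(M/n)^{C_2k}$.

*Step 3. A linear model.* Let $z$ act on sequences as the unit delay. Let $e_t$, $v_t$ and $y_j(t)$ be obtained by filtering $x_t$ with the polynomials $A_{\mathbf u}$, $A$ and $A/(1-\alpha_jz)$ respectively. Then $e_t$ is the unit white innovation sequence. The other two filters do not depend on $\mathbf u$.

Call the set of $\theta$ nearest to $\theta_j$ the $j$th cell, and put $z=e^{-i\theta}$. On this cell, (16) gives
$$\Big|\frac A{A_{\mathbf u}}\Big|\asymp\frac{|1-\alpha_jz|}{|1-\beta_jz|}\le1+\frac\tau{|1-\beta_jz|}.$$
The integral of $|1-\beta_jz|^{-2}$ is comparable to $1/\delta$, both over this cell and over the whole circle. On the $\nu$th cell with $\nu\ne j$, we have $|1-\alpha_jz|\ge c|\theta_\nu-\theta_j|$. Integrating cell by cell, we find, for every $\mathbf u$,
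$$\int\Big|\frac A{A_{\mathbf u}}\Big|^2\le C\Big(1+\frac{n\tau^2}\delta\Big),\qquad\frac c\delta\le\int\frac{|A/A_{\mathbf u}|^2}{|1-\alpha_jz|^2}\le\frac{C(1+\tau^2N^2)}\delta\le\frac C\delta.\tag{17}$$
These integrals are the conditional variances of $v_t$ and $y_j(t)$. The same bounds hold with $(A,\alpha_j)$ and $(A_{\mathbf u},\beta_j)$ interchanged.

Partial fractions and (16) at $z=1/\alpha_j$ give
$$1-\frac{A_{\mathbf u}}A=\sum_j\frac{c_jz}{1-\alpha_jz},\qquad c_j=(\beta_j-\alpha_j)(1+O(\eta))=i\alpha_ju_j+O(\tau\eta).\tag{18}$$
Thus $v_t=e_t+\sum_jc_jy_j(t-1)$. Since $y_j(t)=\alpha_jy_j(t-1)+v_t$, for $1\le t\le N$ we have
$$v_t=e_t+f_t+r_t,\qquad f_t=\sum_jc_jy_j(0)\alpha_j^{t-1}.\tag{19}$$
Here $\mathbf r$ is the product of $\mathbf v=(v_1,\dots,v_N)$ with the strictly lower triangular Toeplitz matrix whose symbol is $1-A_{\mathbf u}/A$.

On $|z|=e^{-1/N}$, the factor omitted from (16) is also $1+O(\eta)$, so the symbol is $O(\eta)$. Conjugation by $\mathrm{diag}(e^{-t/N})$ shows that the matrix has norm $O(\eta)$. By (17),
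$$\mathcal E\|\mathbf r\|_2^2\le C\eta^2(N+n\Theta)\le Cn,\qquad N\sum_j\mathcal E|c_jy_j(0)|^2\le Cn\Theta.\tag{20}$$
The initial values $x_{1-n},\dots,x_0$ determine all the $y_j(0)$. Given these values, $v_1,\dots,v_L$ and $x_1,\dots,x_L$ determine each other.

*Step 4. The information in $M$ samples.* Let $R_{\mathbf u}$ be the covariance matrix of the initial values. The relative entropy between the Gaussian laws with covariances $R_{\mathbf u}$ and $R_{\mathbf 0}$ is at most $\mathrm{tr}(R_{\mathbf 0}^{-1}R_{\mathbf u})+\mathrm{tr}(R_{\mathbf u}^{-1}R_{\mathbf 0})$.

For any ordering of the indices, the functions
$$\sqrt{1-\rho^2}\,\frac{A(z)}{1-\alpha_jz}\prod_{\nu<j}\frac{z-\bar\alpha_\nu}{1-\alpha_\nu z}$$
are polynomials of degree less than $n$. They are orthonormal for the weight $|A|^{-2}$, since their quotients by $A$ form the Takenaka-Malmquist system. Hence the first trace is $1-\rho^2$ times the sum over $j$ of the second integral in (17), and is at most $Cn$. The second trace is bounded in the same way. Thus $\mathcal I_n\le Cn$.

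For the rest of this step, restrict all vectors to $1\le t\le M$. Given $\mathbf u$ and the initial values, the map from $\mathbf e$ to $\mathbf v$ is triangular with unit diagonal. Therefore
$$\mathcal I_M\le\mathcal I_{n+M}\le Cn+H(\mathbf v)-M\log(\pi e).$$
Let $P$ be the orthogonal projection onto the span of the $d=n/8$ sequences
$$(t-1)^\nu(\rho e^{2\pi ia/p})^{t-1},\qquad0\le\nu<k/8,\quad0\le a<p .$$
Apply the maximum entropy bound to $P\mathbf v$ and $P^\perp\mathbf v$, and use $\log x\le x-1$ for the latter. We get
$$H(\mathbf v)-M\log(\pi e)\le d\log\frac{\mathcal E\|P\mathbf v\|_2^2}d+\mathcal E\|P^\perp\mathbf v\|_2^2-(M-d).\tag{21}$$

The sequences $e^{i\theta_jt}$ are orthogonal on $1\le t\le N$. So (19) and (20) give $\mathcal E\|P\mathbf v\|_2^2\le Cn\Theta$. Next, $\mathbf e$ is independent of $\mathbf f$, and $e_t$ is independent of $r_t$. Therefore
$$\mathcal E\|P^\perp\mathbf v\|_2^2-(M-d)=\mathcal E\|P^\perp(\mathbf f+\mathbf r)\|_2^2-2\,\mathrm{Re}\,\mathcal E[\mathbf r^*P\mathbf e]\le2\,\mathcal E\|P^\perp\mathbf f\|_2^2+Cn .$$

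Group the terms of $\mathbf f$ as $f_t=\sum_{l<k}e^{2\pi il(t-1)/N}f_t^{(l)}$. By orthogonality and (20), $\sum_l\mathcal E\|\mathbf f^{(l)}\|_2^2\le Cn\Theta$. Replacing each displayed exponential by its Taylor polynomial of degree less than $k/8$ produces a vector in the range of $P$. Each Taylor error is at most
$$\frac{(2\pi kM/N)^{k/8}}{(k/8)!}\le\Big(\frac{16\pi e}{C_4}\Big)^{k/8}.$$
Hence $\mathcal E\|P^\perp\mathbf f\|_2^2\le Ck(16\pi e/C_4)^{k/4}n\Theta$. This is at most $Cn$ when $C_4$ is large in terms of $C_3$. From (21),
$$\mathcal I_M\le\frac n8\log\Theta+Cn.\tag{22}$$

*Step 5. The information in $n+N$ samples.* Put $\xi_j=N^{-1/2}\sum_{t=1}^N\alpha_j^{1-t}v_t$. By orthogonality, the contribution of $\mathbf f$ to $\xi_j$ is exactly $\sqrt Nc_jy_j(0)$. Since $\rho^{-N}\le C$, Bessel's inequality and (20) give
$$\sum_j\mathcal E|\xi_j-\sqrt Nc_jy_j(0)|^2\le Cn .$$
Let $\hat u_j=\mathrm{Re}\big(\xi_j/(i\alpha_j\sqrt Ny_j(0))\big)$, which is a function of the data. By (17), (18) and $\eta^2\Theta\le1$, the numbers
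$$V_j=\mathcal E\big[N|y_j(0)|^2(u_j-\hat u_j)^2\big]$$
satisfy $\sum_jV_j\le Cn$.

Given $\mathbf u$, the variable $y_j(0)$ is circular Gaussian with variance at least $c/\delta$. Hence $\mathcal E\log|y_j(0)|^2\ge-\log\delta-C$. Scaling and the maximum entropy bound now give
$$H(u_j\mid\text{data})\le\tfrac12\log(2\pi eV_j)-\tfrac12\mathcal E\log(N|y_j(0)|^2)\le\tfrac12\log(CV_j\delta/N).$$
There are $n/2$ independent parameters, each with entropy $\log(2\tau)$. Summing over them and using the concavity of the logarithm, we obtain
$$\mathcal I_{n+N}\ge\frac n4\log\Theta-Cn.\tag{23}$$

By (22) and (23), $\mathcal I_{n+N}-\mathcal I_M\ge C_3kn/8-Cn\ge kn$ when $C_3$ is large. Lemma 7 gives $\log\mathcal R\ge kn/N\ge kn/(2C_4M)$. $\square$

### 4.4 The Sample Size

Collecting the upper and lower bounds, we arrive at the main result.

**Theorem 4** *There are absolute constants $c,C,C_0>0$ such that, for the class* (**A**) *and all $n\ge1$, $\kappa\ge2$ and $M\ge C_0n$,*
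$$c\,\frac nM\min\Big\{n,1+\frac{\log\kappa}{\log(M/n)}\Big\}\le\log\mathcal R(n,M,\kappa)\le C\,\frac nM\min\Big\{n,1+\frac{\log\kappa}{\log(M/n)}\Big\}.$$
*The lower bound holds for all $M\ge2n$.*

**Proof:** The upper bound is Theorem 2. For the lower bound, let $k$ be the largest multiple of 8 not exceeding $\min\{n,\log\kappa/(C_2\log(M/n))\}$. If $k>0$, then $k\ge c\varphi(M/n)$ and Theorem 3 applies. Otherwise $\varphi(M/n)\le C$ and Lemma 8 applies. $\square$

**Corollary 1** *There is an absolute $\epsilon_0>0$ such that, for $n\ge1$, $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$, the least $M$ with $\mathcal R(n,M,\kappa)\le1+\epsilon$ is within absolute constant factors of*
$$\frac n\epsilon\min\Big\{n,\ 1+\frac{\log\kappa}{\log(\epsilon^{-1}\log\kappa)}\Big\}.$$

**Proof:** Put $\lambda=\epsilon^{-1}\log\kappa$ and $m_*=\varphi(\lambda)/\epsilon$. For small $\epsilon_0$, we have $m_*\le\lambda^2$. Also $m_*\ge\sqrt\lambda$ unless $\varphi(\lambda)=n$. In either case, $\varphi(m_*)$ is within a factor 2 of $\varphi(\lambda)$.

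Since $\varphi$ is nonincreasing, Theorem 4 shows that $M\ge Cnm_*$ suffices and that $2n\le M\le cnm_*$ does not. Finally, $\mathcal R$ is nonincreasing in $M$, so Lemma 8 excludes $M<2n$ when $\epsilon_0$ is small. $\square$

## 5 Concluding Remarks

For a circular Gaussian process with a fixed positive continuous density and known bounds on it, $O(n)$ samples are enough to come within any fixed relative excess of the order $n$ error. In this sense, the short records used in [16] are statistically adequate. Corollary 1 gives the sharp worst-case dependence on the dynamic range. The densities used for the lower bound are positive rational functions, so requiring the Wiener class does not change (2).

Some questions are not settled here. Lemma 2 uses circularity, and we have not treated real-valued or non-Gaussian processes. The predictor uses the bounds in (**A2**). The constants have not been optimized, and no numerical experiments were made. The operation count is for a direct solver in exact arithmetic, and we prove nothing about the number of circulant preconditioned iterations needed for (10).
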